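# CART neighborhoods shrink in noisy Hölder regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression trees, forests, and local models built on forest weights all predict from the leaves that contain the test point. Their analysis requires the regression function to vary little over those leaves. For the greedy CART rule, this has been proved under structural conditions such as additivity or sufficient impurity decrease, or after modifying the rule. We show that in fixed dimension $p$ neither is needed. Suppose that the regression function and a positive design density on $[0,1]^p$ are Hölder continuous, that the noise is nondegenerate with all moments bounded, and that every variable is a candidate at every node. Then a tree grown to node size at most $n^{\kappa_0}$ gives a random test point a leaf of diameter at most $n^{-c}$, with probability at least $1-n^{-c}$. Here $\kappa_0$ and $c$ are small positive constants. For node sizes that are a small power of $n$, we deduce polynomial convergence rates for CART, bagged CART, and the local linear method SILO, without sample splitting. We also show that the leaf at a fixed test point can fail to shrink.

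## 1 INTRODUCTION

A regression tree uses the responses to decide which training points are neighbors of a test point. Bloniarz, Wu, Yu and Talwalkar [1] fit local linear models on these supervised neighborhoods, and call the method SILO. Their consistency theorem assumes that the trees are built from independent data, that the leaves hold many points, and that the variation of the regression function over a leaf vanishes. They ask whether the real tree-training procedure provides this last property at each test point.

For general regression functions, the question is difficult even at a random test point. CART [2] examines one coordinate at a time. If the regression function is $(x_1-\frac12)(x_2-\frac12)$ and the design is uniform, no split of the root carries any signal. The split is then chosen by noise, and such splits tend to remove thin slices from the ends of a cell [3], [4]. A tree might therefore spend all of its data without shortening some side of a leaf.

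We prove that this does not happen. Noise itself forces the tree to cut every coordinate many times. Our contributions concern trees that consider all $p$ variables at each node, with $p$ fixed, for Hölder regression functions and design densities and nondegenerate noise:

- We prove that the leaf of a random test point has polynomially small diameter when the tree is grown deep enough. This covers fully grown trees and trees grown on bootstrap samples.
- For node sizes that are a small power of $n$, we obtain polynomial rates for CART, for forests of such trees, and for serial and distributed SILO. The same data choose the splits and fit the local models.
- We show that some upper bound on the node size is necessary. We also answer the pointwise question of [1] negatively for polynomial node sizes, using a boundary point and heteroscedastic noise.

## 2 TREES AS LOCAL METHODS

We observe i.i.d. pairs $(x_i,y_i)\in[0,1]^p\times\mathbb R$, $i\le n$, and write $g(x)=E(y\mid x)$.

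### 2.1 The CART rule

Each point has a weight $w_i$. Either all weights equal one, or they are the multiplicities in a bootstrap sample of size $n$. Points of weight zero are discarded. For an axis-parallel box $B$, let $N(B)$ be the total weight in $B$ and $\bar y(B)$ the weighted mean response.

A split of a cell $A$ cuts one coordinate midway between two consecutive data values in $A$. If the children are $L$ and $R$, its *gain* is

$$G=\sqrt{\frac{N(L)N(R)}{N(A)}}\,|\bar y(L)-\bar y(R)|=\sqrt{\frac{N(A)}{N(R)}}\,\sqrt{N(L)}\,|\bar y(L)-\bar y(A)|. \tag{1}$$

Thus $G^2$ is the decrease in the residual sum of squares. For every real $\beta$,

$$G\le\sqrt{N(L)}\,|\bar y(L)-\beta|+\sqrt{N(R)}\,|\bar y(R)-\beta|. \tag{2}$$

The tree with *node size* $k$ splits every cell that holds more than $k$ distinct points. It uses the split of largest gain, breaking ties by coordinate and then by position. The tree is *fully grown* if $k=1$. With bootstrap weights, these are the trees of a random forest [5] with `mtry` $=p$.

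### 2.2 Earlier guarantees

One line of work changes the rule. Meinshausen [6], Wager and Athey [7], and Friedberg et al. [8] require balanced splits and give every coordinate a positive chance of being cut. Bettinger, Portier and Saumard [9] work with shape-regular cells.

A second line keeps the rule and restricts $g$. Scornet, Biau and Vert [10] control the leaf of a random test point for additive functions, and Klusowski and Tian [11] give rates for additive models. Chi et al. [12] and Mazumder and Wang [13] obtain polynomial rates under sufficient impurity decrease, which asks that some split explain a fixed fraction of the variance of $g$ in every box. Recent sharper rates also rest on conditions on the available gains [14], [15]. The product in Section 1 is not additive and violates sufficient impurity decrease. To our knowledge, even consistency of the unmodified rule for all Hölder functions has not been established.

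Known negative results concern other regimes: uniform error [4], growing dimension [16], and the variance of fully grown forests [17].

## 3 SHRINKAGE OF SUPERVISED NEIGHBORHOODS

We require the following.

**Assumption 1.** *The design has a density $f$ on $[0,1]^p$ with $\inf f>0$. Both $f$ and $g$ are Hölder continuous with exponent $\alpha\in(0,1]$.*

**Assumption 2.** *For every $q\ge1$, $\sup_xE(|y|^q\mid x)<\infty$.*

**Assumption 3.** *There are $c_0>0$ and a probability measure $\nu$, not a point mass, such that $P(y\in\cdot\mid x)\ge c_0\nu$ for all $x$.*

Assumptions 2 and 3 hold for Gaussian noise whose variance is bounded above and away from zero. They also hold for binary responses with $g$ bounded away from 0 and 1, where (1) gives the Gini criterion.

Let $z$ be an independent test point, drawn uniformly or from $f$, and let $R(z)$ be its leaf.

**Theorem 1.** *There is $\kappa_0=\kappa_0(p,\alpha)>0$ such that the following hold under Assumptions 1–3 for the trees of Section 2.1.*

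*(a) There is $c>0$ such that, for all large $n$ and every node size $k\le n^{\kappa_0}$,*

$$P\big(\operatorname{diam}R(z)>n^{-c}\big)\le n^{-c}.$$

*(b) For each $\kappa>0$ there is $c>0$ such that, for all large $n$ and every node size $k\ge n^\kappa$, the volume of the leaf satisfies $P\big(n|R(z)|<n^{c}\big)\le n^{-c}$.*

*The constants $c$ may depend on the distribution.*

All proofs are in the supplementary material.

**Remark 1.** *By Markov's inequality, there is a deterministic set of test points of measure at most $n^{-c/2}$ with the following property. At each point outside it, $g$ varies by $O(n^{-\alpha c})$ over the leaf with probability at least $1-n^{-c/2}$. This is a quantitative form of Assumption 4 of [1] at most points.*

### 3.1 Why noise shrinks the leaves

Call a cell *quiet* if all of its splits have gain bounded by a constant. A fixed cell holding $m$ points of pure noise is unlikely to be quiet, since its best gain is of order $\sqrt{\log\log m}$. We show that the path of $z$ nevertheless passes through order $\log n$ quiet cells of geometrically decreasing volume.

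The reason is that partial sums of noise have *slow points*: locations such that every interval containing one has a bounded standardized sum. Kahane [18] discovered such points for Brownian motion. A face that advances through a region with little signal must cross one. The split that crosses it has bounded gain, and it is the best split of its cell.

Now suppose that some side stays long. We hide the positions of the data within an uncut interval of that side. The path does not depend on these positions until the interval is cut. At each quiet cell, they have a constant chance of making a cut in the interval better than all other cuts. The side therefore cannot stay long through many quiet cells.

### 3.2 Two necessary restrictions

**Proposition 1.** *Let $p=3$, with uniform design and unit weights. Put $u(x)=(x_2-\frac12)(x_3-\frac12)$, and let $\epsilon$ be independent standard Gaussian noise.*

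*(a) If $y=x_1+u(x)+\epsilon$ and $k\ge n^{0.7}$, then with probability tending to one no split uses $x_2$ or $x_3$.*

*(b) For each $\kappa\in(0,1)$ there is a bounded function $\omega\ge1$ with the following property. If $y=u(x)+\omega(x_1)\epsilon$ and $k\ge n^\kappa$, then along a subsequence of sample sizes, with probability tending to one, the leaf of $(0,\frac12,\frac12)$ spans the full range of $x_2$ and $x_3$.*

Both models satisfy Assumptions 1–3. The model in (b) also satisfies the distributional assumption of [1].

## 4 FORESTS AND DISTRIBUTED SILO

Consider $T$ trees, each grown on an i.i.d. sample of size $n$. The samples may coincide, overlap or be disjoint. This includes bagging, subsampling, and training on separate workers. Let $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ be the inner product and norm given by the weighted average over the leaf of $z$ in tree $t$. Define

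$$\hat g_{\rm RF}(z)=\frac1T\sum_{t=1}^T\langle y,1\rangle_t,\qquad \hat g_{\rm SILO}(z)=\hat h(z),\quad \hat h\in\arg\min_{h\text{ affine}}\sum_{t=1}^T\|y-h\|_t^2 .$$

When every worker grows the same number of trees, the second estimator is the distributed algorithm of [1].

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that the trees of Section 2.1 have node size $n^\kappa\le k\le n^{\kappa_0}$, for a fixed $\kappa>0$. There is $c>0$ such that, for all large $n$ and every $T\ge1$,*

$$E\big(\hat g_{\rm RF}(z)-g(z)\big)^2\le n^{-c},\qquad P\big(|\hat g_{\rm SILO}(z)-g(z)|>n^{-c}\big)\le n^{-c}.$$

The first bound with $T=1$ concerns a single CART tree. The second needs none of Assumptions 2–5 of [1].

## 5 CONCLUSION

In fixed dimension and with nondegenerate noise, the CART rule localizes at most test points for every Hölder regression function. Forced balance, forced random directions and sample splitting are not needed.

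The exponents we obtain are very small, and we make no claim of minimax optimality. The proof also does not cover `mtry` $<p$, because it needs the long coordinate to be a candidate at the quiet cells. That case remains open, as does the behavior of fully grown trees at a fixed test point.

# SUPPLEMENTARY MATERIAL

## A PROOF OF THEOREM 1

Throughout, $n$ is large, and *with high probability* (w.h.p.) means with probability at least $1-n^{-c}$ for some $c>0$. Since $f$ is bounded, we may take $z$ uniform.

The *mass* of a box $B$ is $n|B|$. Its side length in coordinate $j$ is $s_j(B)$. Its *cross-section* in direction $j$ is the product of its other sides, which has volume $v_j(B)=|B|/s_j(B)$. We argue for one of the two faces in each coordinate; the other is its mirror image.

**Proposition 2.** *There is $\kappa_0(p,\alpha)>0$ such that, for each $\gamma\in(0,1]$, w.h.p. the path of $z$ in the fully grown tree contains a cell of diameter at most $n^{-c}$ and mass between $n^{2\kappa_0\gamma}$ and $Cn^\gamma$.*

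### A.1 Regular samples

By Assumptions 1 and 3, the law of $(x,y)$ dominates a positive multiple of $\text{Uniform}\otimes\nu$. We may therefore mark each point independently as *free*, with a fixed positive probability, so that free points have law $\text{Uniform}\otimes\nu$.

Fix bounded intervals $Y_1,Y_2$ of positive $\nu$-measure at positive distance from each other. A point has *type* $h$ if it is free, has weight one, and has response in $Y_h$. Put $\epsilon_i=y_i-g(x_i)$. The next lemma is standard; compare [19].

**Lemma 1.** *Fix $\tau\in(0,1)$. Let $\xi_i$ be $w_i$, or $w_i\epsilon_i$, or the indicator of a type. With probability $1-O(1/n)$, at least $n/4$ weights equal one, and every box $B$ satisfies*

$$\Big|\sum_{x_i\in B}\xi_i-E\Big(\sum_{x_i\in B}\xi_i\,\Big|\,w\Big)\Big|\le n^{\tau/4}\sqrt{1+n|B|}. \tag{3}$$

*Proof.* With the stated probability, at least $n/4$ weights equal one, all weights are at most $\log n$, and all $|\epsilon_i|\le n^{\tau/8}$. By Assumption 2, truncating $\epsilon_i$ at this level changes its conditional mean by $O(n^{-2})$. Apply Bernstein's inequality, given the weights, to the boxes with vertices in $n^{-1}\mathbb Z^p$. Any other box differs from one of these within $2p$ grid slices of width $1/n$. With the stated probability, each slice holds at most $\log^2n$ points. ∎

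We call such a sample *regular*. In a regular sample, every box of mass $M\ge n^\tau$ has weight between $c_fM$ and $C_fM$, and holds at least $c_fM$ points of each type. The positive constants $c_f,C_f$ depend only on the distribution.

### A.2 The faces sweep many intervals

Extend the fully grown tree below its leaves by repeated bisection. The *main line* from a cell $A$ repeatedly moves to the child of larger volume, and stops at the first cell of volume at most $|A|/2$. This *final cell* has volume greater than $|A|/4$. The children left behind are *slabs*, and removing a slab advances one face.

Let $A_0$ be the root. Let $A_{t+1}$ be the slab or final cell of the main line from $A_t$ that contains $z$. The passage from $A_t$ to $A_{t+1}$ is *round* $t$. We use three facts:

- $|A_{t+1}|\le|A_t|/2$.
- Every cell split in round $t$ has more than half the volume of $A_t$. The same holds for its sides and cross-sections.
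- Given the data and $A_0,\dots,A_t$, the point $z$ is uniform on $A_t$.

A *grid interval* of level $r$ has length $16^{-r}$ and endpoints in $16^{-r}\mathbb Z$. Put $\Lambda=128p$. In each round we record some grid intervals, called *sweeps*.

Suppose first that $A_{t+1}$ is the final cell. Then some face, in a coordinate $j$, has advanced by at least $s_j(A_t)/(4p)$. Record one grid interval of length at least $s_j(A_t)/\Lambda$ that it has crossed.

Suppose instead that $A_{t+1}$ is a slab removed at the lower face in coordinate $j$, with side $[a,a+\sigma]$. Let $\mathcal C$ be the set of positions of that face along the main line. For each $r\ge0$ with $16^{-r}\ge\sigma$, let $D_r$ be the half-open grid interval of level $r$ containing $a$. Among its 16 children, consider the lowest one that meets $\mathcal C$. If some child lies strictly between this one and $D_{r+1}$, record one such child.

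In both cases, a face crosses the sweep $I$ while $z$ is still on the main line, starting from a position within $\Lambda|I|$ of $z_j$. The *mass* of the sweep is $n|I|v_j(A_t)$. The sweeps of one face have disjoint interiors and lie on one side of $z_j$. Hence:

- **(S1)** A face has at most $\Lambda$ sweeps of each length.
- **(S2)** If $I,I'$ are sweeps of one face and $|I'|>\Lambda|I|$, then $I'$ belongs to the same round as $I$ or to an earlier one.

**Lemma 2.** *There is $c_1=c_1(p)>0$ such that, for each $\gamma\in(0,1]$, w.h.p. at least $c_1\gamma\log n$ sweeps have mass in $[n^{\gamma/2},n^\gamma]$.*

*Proof.* Fix the data and write the window as $[M_-,M_+]$. Let $m_t=n|A_t|$, and let $u_t$ be the base-16 logarithm of $m_t$ clipped to the window. The increments $\ell_t=u_t-u_{t+1}$ sum to $\Gamma=\frac\gamma2\log_{16}n$. Let $V_t$ count the sweeps of round $t$ with mass in the window. We claim that, for integers $\ell\ge1$,

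$$P(\ell_t\ge\ell+3,\ V_t<\ell/2\mid A_0,\dots,A_t)\le12p\,(3/4)^\ell. \tag{4}$$

On this event $A_{t+1}$ is a slab. Fix its face, and write $s=s_j(A_t)$ and $v=v_j(A_t)$. Let $r_0\ge0$ be least with $nv16^{-r_0}\le\min(m_t,M_+)$. Then $16^{-r_0}\le s$. The inequality $\ell_t\ge\ell+3$ gives

$$\max(m_{t+1},M_-)\le nv16^{-r_0-\ell-2}.$$

So the slab has width at most $16^{-r_0-\ell}$, and the sweeps recorded for $r_0\le r<r_0+\ell$ have mass in the window.

Among the children of a grid interval that meet $\mathcal C$, at most two lead to no record. Give these children weight 1 and the others weight $1/16$, for a total of at most 3. Multiplying weights over $\ell$ levels shows that an interval of level $r_0$ has at most $3^\ell16^{\ell/2}=12^\ell$ descendants of level $r_0+\ell$ that meet $\mathcal C$ and lead to fewer than $\ell/2$ records.

The slabs in question that start in one such descendant have total width at most $2\cdot16^{-r_0-\ell}$. The side meets at most $3s16^{r_0}$ intervals of level $r_0$. These slabs therefore have total width at most $6s(3/4)^\ell$. Summing over the $2p$ faces proves (4).

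Call a round *interior* if $\Lambda M_-\le m_t\le M_+$. In an interior round, $z$ reaches the final cell with probability at least $1/4$, and then $V_t\ge1$. Thus the convex function

$$\psi(\theta)=E(e^{\theta\ell_t-V_t}\mid A_0,\dots,A_t)$$

satisfies $\psi(0)\le0.85$. By (4), $\psi(1/10)\le C(p)$. Hence $\psi(\theta)\le1$ for some $\theta=\theta(p)\in(0,1/10]$. The resulting supermartingale shows that, with probability at least $1-e^{-\theta\Gamma/4}$,

$$\sum_{\rm interior}V_t\ge\theta\sum_{\rm interior}\ell_t-\theta\Gamma/4. \tag{5}$$

Rounds with $m_t<\Lambda M_-$ contribute $O(1)$ to $\sum\ell_t$. There are $O(\log n)$ rounds with $m_t>M_+$, and only the last can contribute. If it contributes at least $\Gamma/2$, then (4) and a union bound give $V_t\ge\Gamma/5$ for that round, outside an event of polynomially small probability. Otherwise (5) gives $\sum V_t\ge\theta\Gamma/5$. ∎

Call a sweep $I$ of mass $M$ *fine* if $M|I|^{2\alpha}\le1$. Set

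$$\eta=\min\Big\{\frac14,\frac{\alpha c_1}{2p\Lambda}\Big\},\qquad\gamma_*=\gamma\eta^{2p},\qquad\kappa_0=\eta^{2p}/6.$$

From now on, regularity refers to $\tau=\gamma_*/4$.

**Lemma 3.** *W.h.p. at least $\frac12c_1\gamma_*\log n$ fine sweeps have mass in $[n^{\gamma_*/2},n^\gamma]$.*

*Proof.* Apply Lemma 2 with $\gamma_h=\gamma\eta^h$ for $h=0,\dots,2p$. The windows are disjoint and decreasing. If the conclusion fails, then each window $h$ has a face with at least $c_1\gamma_h\log n/(4p)$ sweeps in that window that are not fine. By (S1) and the choice of $\eta$, the shortest of these, $I$, satisfies

$$\Lambda|I|\le n^{-\gamma_h\eta/(2\alpha)}.$$

Let $I'$ be a sweep of the same face that lies in a later window and is not fine. Then $|I'|>n^{-\gamma_h\eta/(2\alpha)}\ge\Lambda|I|$. By (S2), $I'$ has larger mass than $I$, which is impossible. So the $2p+1$ windows require distinct faces, and there are only $2p$. ∎

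### A.3 Most fine sweeps produce a quiet cell

Fix a constant $D\ge4\Lambda$ with $c_fD/2\ge4C_f\Lambda$. For a sweep $I$ in coordinate $j$ and round $t$, define

$$I^+=[z_j-D|I|,z_j+D|I|]\cap[0,1],\qquad Q=\prod_{h\ne j}\big([z_h-\rho_h,z_h+\rho_h]\cap[0,1]\big).$$

Here $\rho_h$ is the power of two in $[s_h(A_t),2s_h(A_t))$. The box $Q$ contains the cross-section of $A_t$, and $|Q|\le4^pv_j(A_t)$.

Define the centered, $\mathbb R^2$-valued measure

$$W(B)=\sum_{x_i\in B}w_i\,(1,y_i)-n\int_B(1,g)f,$$

and let $\|W\|_B$ be the supremum of $|W|$ over boxes in $B$. The sweep is *$\lambda$-slow* if there is $\zeta$ in the interior of $I$ such that

$$\|W\|_{J\times Q}\le\lambda\sqrt{n|J||Q|} \tag{6}$$

for all nondegenerate intervals $J$ with $\zeta\in J\subset I^+$.

**Lemma 4.** *For every $\delta>0$ there is $\lambda$ such that, w.h.p., at most $\delta\log n$ sweeps of mass at least 1 fail to be $\lambda$-slow.*

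*Proof.* Fix $z$. Form a binary tree of intervals with root $I$, in which the children of an interval are its two middle quarters. Call an interval $U$ *bad* if $\|W\|_{U\times Q}>\frac\lambda4\sqrt{n|U||Q|}$. Consider two conditions:

- **(i)** The tree has an infinite branch with no bad interval.
- **(ii)** $\|W\|_{I^+\times Q}\le\frac\lambda2\sqrt{n|I||Q|}$.

Together they imply (6), with $\zeta$ the limit of the branch. Indeed, (ii) handles $|J|>|I|/4$. Any shorter $J\ni\zeta$ lies in the interval $U$ of the branch with $|U|/16<|J|\le|U|/4$.

*Reduction to deterministic chains.* A *chain* is a sequence $(I_l,Q_l)_{l\le K}$ in one coordinate $j$ such that:

- the $I_l$ are grid intervals within $\Lambda|I_l|$ of $z_j$, with disjoint interiors and strictly decreasing lengths;
- the $Q_l$ have the form above, with nonincreasing radii in $[1/n,1]$;
- $M_l:=n|I_l||Q_l|\ge1$.

A chain has length $O(\log n)$. It is specified by $p$ monotone sequences of integers in $[0,\log_2n]$ and boundedly many choices of position per term. So there are at most $n^{C(p)}$ chains.

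If more than $\delta\log n$ sweeps fail, then (S1) and (S2) give a chain of length $K\ge c(p)\delta\log n$ whose terms all violate (i) or all violate (ii). It suffices to show that, for each $\varepsilon>0$ and large $\lambda$, a fixed chain does so with probability at most $Cn\varepsilon^K$.

Replace the sample by a Poisson process of mean size $n$, with independent Poisson(1) weights in the bootstrap case. Conditioning on size $n$ and total weight $n$ recovers our model, and this event has probability at least $c/n$. So we need the bound $\varepsilon^K$ for each condition in the Poisson model.

There $W$ has independent increments. Cairoli's inequality [20] bounds the $q$th moment of the supremum of a $p$-parameter partial-sum martingale by $(q/(q-1))^{pq}$ times that of its terminal value. A box is a signed sum of $2^p$ orthants. With Assumption 2, this gives, for Borel sets $E$ and even $q\ge2$,

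$$\mathbb E\sup_{B}|W(B\cap E)|^q\le C_q\big((n|E|)^{q/2}+n|E|\big). \tag{7}$$

*Condition (i).* By (7) with $q=2$, each interval is bad with probability at most $\pi=C/\lambda^2$. Let $\pi_d$ be the supremum, over starting intervals, of the probability that every branch meets a bad interval within $d$ generations. The two subtrees are independent, so $\pi_{d+1}\le\pi+\pi_d^2$. For $\pi\le1/4$ this gives $\pi_d\le2\pi$ for all $d$. By König's lemma, (i) fails with probability at most $2\pi$. The $I_l$ have disjoint interiors, so all terms fail with probability at most $(2\pi)^K$.

*Condition (ii).* The boxes $B_l=I_l^+\times Q_l$ are nested. Put $B_{K+1}=\emptyset$ and

$$Z_l=M_l^{-1/2}\sup_B|W(B\cap(B_l\setminus B_{l+1}))|.$$

The $Z_l$ are independent, and by (7) each of their moments is uniformly bounded. Since $M_{l+1}\le M_l/16$,

$$M_l^{-1/2}\|W\|_{B_l}\le\sum_{d\ge0}4^{-d}Z_{l+d}.$$

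If term $l$ violates (ii), then $Z_{l+d}>2^d\lambda/4$ for some $d$. Let $X_l=\#\{d\ge0:Z_l>2^d\lambda/4\}$. If all terms violate (ii), then $\sum_lX_l\ge K$.

Given $\theta>0$, choose $q$ with $2^q>e^\theta$. Markov's inequality for $Z_l^q$ shows that $Ee^{\theta X_l}\le2$ once $\lambda$ is large. So all terms fail with probability at most $(2e^{-\theta})^K$. ∎

**Lemma 5.** *For each $\lambda$ there is $\lambda'$ with the following property in regular samples. Let $I$ be a fine, $\lambda$-slow sweep of mass $M\ge n^{\gamma_*/2}$. Then its round splits a cell $A\ni z$ whose gains are all at most $\lambda'$, and whose sweeping face is within $\Lambda|I|$ of $z_j$.*

*Proof.* Say that the lower face sweeps $I$. Let $A$ be the cell at which this face crosses $\zeta$. Its mass is at least $M/2$, so its split is a CART split. Write the slab removed as $L=J\times Q'$, where $\zeta\in J\subset I^+$ and $|Q|\le2\cdot4^p|Q'|$.

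Let $\beta$ be the $f$-weighted average of $g$ over $\{z_j\}\times Q'$. Consider a box $B=J'\times Q'$ with $J'\subset I^+$ and $N(B)\ge1$, where either $J'=J$ or $|J'|\ge|I|/4$. Applying (6) to $J$ or to $I^+$ gives $|W(B)|\le C\lambda\sqrt{n|B|}$. By Assumption 1 and fineness,

$$n\Big|\int_B(g-\beta)f\Big|\le Cn|B||I|^\alpha\le C\sqrt{n|B|}.$$

Also $N(B)\ge\max\{1,\,cn|B|-C\lambda\sqrt{n|B|}\}\ge c_\lambda n|B|$. Therefore

$$\sqrt{N(B)}\,|\bar y(B)-\beta|\le C_\lambda. \tag{8}$$

Suppose first that side $j$ of $A$ lies in $I^+$. The larger child has width at least $s_j(A_t)/4\ge|I|/4$. So (8) applies to both children, and (2) gives $G\le2C_\lambda$.

Otherwise the side extends above $z_j+D|I|$. Let $L'$ be the part of $A$ below $z_j+D|I|/2$. By regularity and the choice of $D$, we have $4N(L)\le N(L')<N(A)$. The split at $L$ is optimal, and the factor $\sqrt{N(A)/N(R)}$ in (1) is larger for $L'$ than for $L$. Hence

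$$\sqrt{N(L')}\,|\bar y(L')-\bar y(A)|\le\sqrt{N(L)}\,|\bar y(L)-\bar y(A)|.$$

Put $\Delta=\sqrt{N(L)}\,|\beta-\bar y(A)|$. By (8), $2\Delta-C_\lambda\le\Delta+C_\lambda$, so $\Delta\le2C_\lambda$. Then (1) gives $G\le\sqrt{4/3}\,(\Delta+C_\lambda)\le4C_\lambda$. In both cases $G$ is the largest gain in $A$. ∎

### A.4 An uncut interval survives few quiet cells

Call a cell *quiet* if all its gains are at most $\lambda'$. Fix $z$ and $j$, and put

$$H_r=(z_j,z_j+2^{-r}],\qquad M(A,r)=n2^{-r}v_j(A).$$

Divide the indices $r\ge0$ into consecutive blocks of length $\ell$, and let $a(r)$ be the first index in the block of $r$. A *trial* is a pair $(A,r)$, with $A$ a quiet cell on the path of $z$, such that:

- **(T1)** $M(A,r)\ge n^{\gamma_*/3}$, and the points of $A$ with $x_{ij}\le z_j$ have total weight at most $C_f(\Lambda+1)M(A,r)$.
- **(T2)** Side $j$ of $A$ contains $H_{a(r)}$.

In a regular sample, the weight bound follows from the other conditions whenever the lower face is within $\Lambda2^{-r}$ of $z_j$. A family of trials is *separated* if any two with the same $r$ have values of $v_j$ that differ by a factor of at least 2.

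**Lemma 6.** *There is $C_2$, depending on $\lambda'$ but not on $\ell$, such that the following holds for every integer $b\ge1$. With probability at least $1-e^{-b}$, either the sample is not regular, or every separated family of trials in the first $b$ blocks has at most $C_2b$ members.*

*Proof.* Let $\mathcal F_r$ reveal all data, weights and marks, with one exception: if $x_{ij}\in H_r$, it reveals only this fact about $x_{ij}$. These $\sigma$-fields increase with $r$. Suppose $H_r\subset[0,1]$. Given $\mathcal F_r$, the hidden coordinates are independent, and each hidden free point lies in $H_{r+1}$ with probability $1/2$.

Consider the block starting at $a$. We may assume $H_a\subset[0,1]$, since otherwise the block has no trials. Call the points with $x_{ij}\in H_a$ hidden.

*The blind path.* Start with all sample points. Call a split *allowed* unless it is in coordinate $j$ and separates two hidden points. Take the best allowed split, using the same tie rule as CART. For a split in coordinate $j$, keep the part containing the hidden points. For any other split, keep the side containing $z$. Stop when there is no hidden point or no allowed split.

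The successive sets of sample points, their cross-sections, and their allowed gains are $\mathcal F_a$-measurable. Suppose that a cell on the true path holds a hidden point and that its side contains $H_a$. Then every earlier split was allowed, so the two paths agree down to that cell.

For each $r$ in the block, scan the blind cells that satisfy (T1) and whose allowed gains are at most $\lambda'$. Select the first one. Then repeatedly select the next one whose $v_j$ is at most half that of the last selection. List all selected pairs $(A,r)$ by depth. This list is $\mathcal F_a$-measurable.

The *shell* of a selected pair is $H_r\times(Q_A\setminus Q_{A'})$. Here $Q_A$ is the cross-section of $A$, and $A'$ is the next selection for the same $r$. If there is none, $Q_{A'}=\emptyset$. All sample points in the shell belong to $A$. The shell is a union of at most $2p$ boxes, so it contains a box of mass at least $M(A,r)/(4p)$. Define

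$$S(A,r)=\sum_{i\in A}w_i\big(y_i-\bar y(A)\big)\mathbb 1\{x_{ij}\le z_j+2^{-r-1}\}.$$

The pair *passes* if its shell holds at least $c_fM(A,r)/(4p)$ points of each type, and

$$|S(A,r)|\le\lambda'\sqrt{C_f(\Lambda+2)M(A,r)}. \tag{9}$$

Passing is $\mathcal F_{r+1}$-measurable. Let $K_a$ be the length of the initial run of passing pairs in the list. It is $\mathcal F_{a+\ell}$-measurable.

*In a regular sample, a separated family in this block has at most $K_a$ members.* Let $A^*$ be its deepest cell. By (T1), (T2) and regularity, the two paths agree down to $A^*$. For each $r$, greedy selection produces at least as many pairs down to $A^*$ as the family has.

Every selected cell down to $A^*$ is quiet. Above $A^*$ this holds because the true best split is allowed, and $A^*$ is quiet by assumption. For such a cell, (1) bounds $|S(A,r)|$ by $\lambda'$ times the square root of the weight below the threshold. By (T1) and regularity, this weight is at most $C_f(\Lambda+2)M(A,r)$. Regularity also gives the shell condition. So all these pairs pass.

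*There is $c_2>0$, independent of $\ell$, such that*

$$P(K_a\ge K\mid\mathcal F_a)\le(1-c_2)^K. \tag{10}$$

Take the first $K$ pairs in the list and examine them in increasing order of $r$. For a given $r$, condition on $\mathcal F_r$, which determines the earlier outcomes and the present shell counts. Examine the pairs with this $r$ from deepest to shallowest. The sums already examined involve no point in the shell of the current pair.

Suppose its shell condition holds. One of $Y_1,Y_2$ is at distance at least $\frac12\operatorname{dist}(Y_1,Y_2)$ from $\bar y(A)$. Condition on membership in $H_{r+1}$ for all points except the shell points of that type. Then $S(A,r)$ is a constant plus a sum of at least $cM(A,r)$ independent fair Bernoulli variables, with coefficients $y_i-\bar y(A)$.

The absolute values of these coefficients are bounded below and have bounded ratios. So the standard deviation is at least $c\sqrt{M(A,r)}$, and the Berry–Esseen error is $O(M(A,r)^{-1/2})=o(1)$. Whatever the constant term, (9) therefore has conditional probability at most $1-c_2$. This proves (10).

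By (10), $E(e^{\theta K_a}\mid\mathcal F_a)\le2$ for some $\theta>0$ depending only on $c_2$. Iterating over $b$ blocks gives $E\exp(\theta\sum_aK_a)\le2^b$. Markov's inequality proves the lemma with $C_2=2/\theta$. ∎

### A.5 Completing the proof

*Proof of Proposition 2.* Apply Lemma 4 with $\delta=c_1\gamma_*/4$. This fixes $\lambda$, and then $\lambda'$ and $C_2$. By Lemmas 1, 3, 4 and 5, w.h.p. the sample is regular and at least $\delta\log n$ sweeps with mass in $[n^{\gamma_*/2},n^\gamma]$ have an associated quiet cell $A$.

*Step 1: the quiet cells occupy many rounds.* Call such a sweep *thin* if $s_j(A)>(2^\ell+\Lambda)|I|$. For a thin sweep of the lower face, define $r$ by $2^{-r}=|I|$. The upper face of $A$ lies beyond $z_j+2^\ell|I|$, so $(A,r)$ is a trial, with $r\le\log_2n$.

Sweeps of distinct lengths give a separated family. By (S1) and Lemma 6, applied to every face, w.h.p. the number of thin sweeps is at most

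$$2p\Lambda C_2\big\lceil(\log_2n+1)/\ell\big\rceil.$$

Since $C_2$ does not depend on $\ell$, we can fix $\ell$ so that this is at most $\frac\delta2\log n$.

A sweep that is not thin has length at least $s_j(A_t)/(2^{\ell+1}+2\Lambda)$. By disjointness, each round has boundedly many of these. So order $\log n$ distinct rounds contain one. Keeping every fourth such round gives quiet cells

$$B_1\supset B_2\supset\dots\supset B_m\ni z,\qquad m\ge c_3\log n,\qquad |B_{l+1}|\le|B_l|/8.$$

Their masses lie between $\frac12n^{\gamma_*/2}$ and $(2^\ell+\Lambda)n^\gamma$.

*Step 2: every side shrinks.* Fix $j$, and now use blocks of length one. For each $B_l$, choose $r$ so that the end of side $j$ farther from $z_j$ is at distance in $(2^{-r},2^{-r+1}]$. Then $2^{-r}<s_j(B_l)\le2^{-r+2}$, and $M(B_l,r)\ge n|B_l|/4$. So $(B_l,r)$ is a trial, or the mirror image of one.

Two of these cells with the same $r$ have widths within a factor of 4 and volumes that differ by a factor of at least 8. The trials therefore form two separated families, one for each orientation.

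Let $b=\lfloor c_3\log n/(3C_2)\rfloor$. By Lemma 6, w.h.p. at most $2C_2b<m$ of these trials have $r<b$. Hence $s_j(B_m)\le2^{2-b}$. W.h.p. this holds for all $j$, so $\operatorname{diam}B_m\le n^{-c}$. Finally, $\frac12n^{\gamma_*/2}\ge n^{\gamma_*/3}=n^{2\kappa_0\gamma}$. ∎

*Proof of Theorem 1.* The tree with node size $k$ is a truncation of the fully grown tree. For (a), take $\gamma=1$. By regularity, the cell in Proposition 2 holds more than $n^{\kappa_0}$ distinct points, so it contains $R(z)$. For (b), take $\gamma=\min(\kappa,1)/2$. The cell now holds fewer than $n^\kappa$ points, so it is contained in $R(z)$. ∎

## B PROOF OF THEOREM 2

Choose $\tau>0$ smaller than both exponents in Theorem 1. Call a tree *good* if its sample is regular for $\tau$, and its leaf $R$ at $z$ has diameter at most $n^{-\tau}$ and mass at least $n^\tau$. Each tree is good w.h.p.

Consider a good tree. Let $\phi_0=1$, and let $\phi_1,\dots,\phi_p$ be the coordinates rescaled to range over $[0,1]$ on $R$. Each product $\phi_j\phi_{j'}$ is an average of indicators of boxes in $R$, so (3) also bounds the sums weighted by these products.

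The Gram matrix $\langle\phi_j,\phi_{j'}\rangle_t$ is therefore within $O(n^{-\tau/4})$ of its population version. The eigenvalues of the latter are bounded above and away from zero because $f$ is. Likewise $\langle\phi_j,\epsilon\rangle_t=O(n^{-\tau/4})$. Together with the Hölder continuity of $g$, this gives, for every affine $h$,

$$|h(z)|\le C\|h\|_t,\qquad|\langle h,y-g(z)\rangle_t|\le e_t\|h\|_t, \tag{11}$$

where $e_t=C(n^{-\tau/4}+n^{-\alpha\tau})$.

For a tree that is not good, the second inequality holds with $e_t=\max_i|y_i-g(z)|$, the maximum being over its sample. By Assumption 2, the fourth moment of this maximum is $O(n^\varepsilon)$ for every $\varepsilon>0$. By Cauchy–Schwarz, $Ee_t^2\le n^{-c}$ for every tree. Taking $h=1$ in (11) and applying Jensen's inequality proves the bound for $\hat g_{\rm RF}$.

For SILO, put $h=\hat h-g(z)$. The normal equations give

$$\sum_t\|h\|_t^2=\sum_t\langle h,y-g(z)\rangle_t\le\sum_te_t\|h\|_t,$$

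so $\sum_t\|h\|_t^2\le\sum_te_t^2$. By Markov's inequality, w.h.p. at least half of the trees are good. Then (11) gives $h(z)^2\le CT^{-1}\sum_te_t^2$. A second use of Markov's inequality completes the proof. ∎

## C PROOF OF PROPOSITION 1

The gain of a fixed split is $|\sum_ia_iy_i|$ with $\sum_i a_i^2=1$. We can therefore bound the contributions of the summands of $y$ separately.

**(a)** With probability tending to one, every cell $J\times[0,1]^2$ with more than $n^{0.7}$ points has $|J|\ge n^{-0.3}/2$, and each half of it holds order $n|J|$ points. Cells of this form give $O(n^3)$ splits of sample sets.

For a split in $x_2$, the terms $u+\epsilon$ are independent, centered and sub-Gaussian given the first two coordinates. The contribution of $x_1$ is sub-Gaussian by Hoeffding's inequality for sampling without replacement, applied to the smaller child. The same holds for $x_3$. So with probability tending to one, all these gains are $O(\sqrt{\log n})$.

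Splitting $J$ at its midpoint has gain at least $c|J|\sqrt{n|J|}-O(\sqrt{\log n})\ge c'n^{0.05}$. By induction, every split uses $x_1$.

**(b)** Let $\Omega$ be a large constant. Choose integers $n_h$ growing so fast that $n_{h-1}=o(\log\log n_h)$. Put $E_h=[n_h^{-1},n_h^{\kappa/2-1}]$ and $E=\bigcup_hE_h$. Take $n_1$ so large that $E\subset[0,\frac12]$ and $\Omega^2|E|\le1$. Let $\omega=\Omega$ on $E$ and $\omega=1$ elsewhere.

Take $n=n_h$ and $\lambda_n=\sqrt{\log\log n}$, and consider the root. All statements below hold with probability tending to one, and $C$ does not depend on $\Omega$.

In the order of any one coordinate, the values of $u$ are conditionally independent, centered and bounded. In the order of $x_2$ or $x_3$, the values of $\omega\epsilon$ are i.i.d. with variance at most 2. Apply (2) with $\beta=0$, using Hoeffding's maximal inequality on dyadic ranges for $u$ and the law of the iterated logarithm for the noise. All gains in $x_2$ and $x_3$ are then at most $C\lambda_n$. So is the contribution of $u+\epsilon$ to any gain in $x_1$.

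It remains to consider $(\Omega-1)\mathbb 1_E(x_1)\epsilon$ for splits in $x_1$.

- The sets $E_{h'}$ with $h'>h$ hold no data.
- The sets with $h'<h$ lie in $[1/n_{h-1},\frac12]$, and their partial sums are uniformly $O_P(\sqrt n)$. By (2), they contribute $O_P(\sqrt{n_{h-1}})=o_P(\lambda_n)$.
- The set $E_h$ holds order $n^{\kappa/2}$ points. It contributes $o_P(1)$ to every split with $N(L)>n^\kappa$.

Only $O_P(1)$ points precede $E_h$. For standard Gaussian partial sums $S_t$, the maximum of $|S_t|/\sqrt{t\log\log m}$ over $t\le m$ tends to $\sqrt2$ in probability, and the maximizing $t$ tends to infinity. So $E_h$ contributes at least $(\Omega-1)\lambda_n/2$ to some split inside it.

For $\Omega>4C+2$, the root is therefore split in $x_1$ with $N(L)\le n^\kappa$. The child $L$ is a leaf, contains $(0,\frac12,\frac12)$, and spans the other two coordinates. It also contains the sample point with smallest $x_1$, whose other coordinates are uniform. So the variation of $g$ over the training points of this leaf does not tend to zero in probability. ∎
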